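\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Trade-off between Preprocessing and Newton Steps for Strongly Convex Multiobjective Composite Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Jiang, Tang and Yang proved that the multiobjective Newton-type proximal gradient method converges quadratically. We determine how much preprocessing such steps can replace. A problem with $m$ objectives is preprocessed with $N$ second-order oracle calls. A decision maker then states a preference, which must be met to accuracy $\eps$ with $k$ further calls. The smooth parts are strongly convex with Lipschitz Hessians, the nonsmooth parts are known convex functions with a common closed domain, and the Pareto front obeys a given bound. For fixed $m\ge2$ and $k\ge0$, and unrestricted dimension, we find the least $N$ up to constant factors as $\eps\downarrow0$. If the preference is a weight vector, or a point with known values that must be improved in the Pareto sense, then $N=\Theta(\eps^{-(m-1)/2^{k+2}})$. If it is a reference point in the objective space, then
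\[
N=\Theta\Big(\eps^{-\max\left\{\frac{m-1}{6s-3},\,\frac{m-2}{3s}\right\}}\Big),\qquad s=(3/2)^k .
\]
The lower bounds need at most box constraints. They hold for randomized algorithms, and also when preprocessing is unlimited but its result has only $N$ bits.
\end{abstract}

\section{Introduction}
Consider the multiobjective composite optimization problem
\begin{equation}\tag{MCOP}\label{MCOP}
\min_{x\in\R^n}F(x),\qquad F_i:=f_i+g_i,\quad i=1,\dots,m,
\end{equation}
in which each $f_i$ is smooth and each $g_i$ is convex and possibly nonsmooth.

Newton's method was extended to several objectives by Fliege, Gra\~na Drummond and Svaiter \cite{FDS}. Ansary \cite{A} introduced its composite version, the Newton-type proximal gradient method (NPGMO). Chen, Jiang, Tang and Yang \cite{CJTY} showed that NPGMO converges quadratically when the $f_i$ are strongly convex with Lipschitz Hessians. Later work treats preconditioned and inexact variants \cite{CY} and global rates for regularized steps \cite{WWH}. These results concern one run, which ends at some Pareto solution.

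In applications a decision maker selects the solution, by giving weights, a current design to be improved, or a reference point of aspiration levels \cite{M,W}. The problem is often known well before the preference. One may therefore approximate the Pareto set in advance, by continuation or by a learned model \cite{NSCF}. Bergou, Diouane and Kungurtsev \cite{BDK} spend $O(\log\log(1/\eps))$ Newton steps on each weight of a grid. Under higher-order smoothness, Liu and Grigas \cite{LG} trace a one-parameter path to gradient norm $\delta$ with $O(\delta^{-1/2})$ Hessians, which is $O(\eps^{-1/4})$ in terms of function values. Faster rates are available for very smooth solution maps \cite{DGG}. Without preprocessing, order $\log\log(1/\eps)$ second-order calls are necessary even for one objective \cite{ASS}. The closest work on the intermediate regime is by Pan, Castellano, Shen and Mallada \cite{PCSM}. They give matching memory bounds for parametric convex problems when a starting point is predicted from stored solutions and then refined by a bounded number of iterations. This leads to the following question: over all algorithms, how much preprocessing is needed to meet every preference with $k$ further second-order calls?

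This paper answers the question for the class in Definition \ref{def:class}: strongly convex $f_i$ with Lipschitz Hessians, known $g_i$ with a common closed domain, and a given bound on the Pareto front. Only oracle calls are counted, $m$ and $k$ are fixed, the dimension is unrestricted, and $\eps\downarrow0$. The contributions are as follows.

(i) For weights, $\Theta(\eps^{-(m-1)/2^{k+2}})$ offline calls are necessary and sufficient. The same holds for Pareto improvement of a point with known values, and $k$ unit steps of NPGMO from a suitable start attain the bound. Each online call halves the exponent, and no algorithm does better.

(ii) For reference points, the exponent is
\[
\max\Big\{\frac{m-1}{6s-3},\ \frac{m-2}{3s}\Big\},\qquad s=(3/2)^k .
\]
It is always larger than the exponent in (i), and it decays like $(2/3)^k$. The optimal online step solves the subproblem of NPGMO with the reference point held fixed. Thus the order $2$ in \cite{CJTY} depends on resetting the reference point at each step. With a prescribed reference point, no method achieves the corresponding trade-off, even for two objectives with box constraints. The offline phase must sample more densely where a long segment of weights has nearly the same solution.

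(iii) The lower bounds hold for randomized algorithms. They also hold if the offline calls are replaced by an arbitrary $N$-bit description of the problem, such as a learned model, however it was trained.

Section \ref{sec2} fixes the notation and the computational model. Section \ref{sec3} studies the Newton step and describes the online method. The upper and lower bounds are proved in Sections \ref{sec4} and \ref{sec5}, and the last section contains concluding remarks.

\section{Preliminaries}\label{sec2}
We write $\nm{\cdot}$ for the Euclidean norm, $B[x,h]$ for a closed ball, $[m]:=\{1,\dots,m\}$, $\Delta_m$ for the unit simplex in $\R^m$, and $\preceq$ for the componentwise order. For a vector-valued function $F$ and $\lambda\in\Delta_m$, put $F_\lambda:=\sum_i\lambda_iF_i$. A feasible point $x$ is a Pareto solution if no feasible $y$ satisfies $F(y)\preceq F(x)$ and $F(y)\ne F(x)$.

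\begin{definition}\label{def:class}
Fix $m\ge2$ and $\mu,L,D>0$. The class $\mathcal F$ consists of the problems \eqref{MCOP}, in any dimension $n$, such that for all $i\in[m]$:
\begin{itemize}
\item[(A1)] $f_i:\R^n\to\R$ is $\mu$-strongly convex and has an $L$-Lipschitz Hessian;
\item[(A2)] $g_i$ is proper, convex and lower semicontinuous, and its domain is a closed set $X\ni0$ independent of $i$;
\item[(A3)] $|F_i(x)|\le D$ for $x=0$ and for every Pareto solution $x$.
\end{itemize}
\end{definition}

No Lipschitz continuity of the gradients and no constraint qualification is assumed. Replacing $F$ by $(L^2/\mu^3)F(\mu x/L)$ multiplies $D$ and the accuracy by $L^2/\mu^3$, so we assume $\mu=L=1$. Constants denoted by $c$ or $C$, or hidden in asymptotic notation, are positive and depend only on $m$, $k$ and $D$. The same applies to the word ``small''. Throughout, $s:=(3/2)^k$.

Let $x(\lambda)$ be the unique minimizer of $F_\lambda$ on $X$. It is a Pareto solution. For $x\in X$, the gap
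\begin{equation}\label{gap}
\gamma(x,\lambda):=F_\lambda(x)-F_\lambda(x(\lambda))\ge\tfrac12\nm{x-x(\lambda)}^2
\end{equation}
is convex in $\lambda$. Adding two instances of \eqref{gap} gives
\begin{equation}\label{mono}
\nm{x(\lambda)-x(\lambda')}^2\le\dual{\lambda-\lambda',F(x(\lambda'))-F(x(\lambda))}.
\end{equation}
We use the merit function $u(x):=\sup_{y\in X}\min_i\{F_i(x)-F_i(y)\}$ of \cite{TFY}. It satisfies $0\le u(x)\le\gamma(x,\lambda)$ for every $\lambda$.

By a \emph{scalarization} we mean a function $\Psi(v)=\max_{\lambda\in\Lambda}\dual{\lambda,v-r}$ with $r\in\R^m$, where $\Lambda$ is either a single weight or all of $\Delta_m$. In the second case $\Psi(v)=\max_i(v_i-r_i)$, and $r$ is called the \emph{reference point}. The function $\Psi\circ F$ is $1$-strongly convex on $X$ and has a unique minimizer $x^*$. By Sion's minimax theorem \cite{S}, there is a \emph{multiplier} $\lambda^*\in\Lambda$ with
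\begin{equation}\label{saddle}
x^*=x(\lambda^*),\qquad \Psi(F(x^*))=\dual{\lambda^*,F(x^*)-r}.
\end{equation}
Taking $r=F(x)$ shows that every Pareto solution $x$ has the form $x(\lambda)$.

\begin{definition}
There are three kinds of \emph{requests}. An \emph{$\eps$-answer} is a point $x\in X$ with the stated property.
\begin{itemize}
\item[(W)] Given $\lambda\in\Delta_m$: \ $\gamma(x,\lambda)\le\eps$.
\item[(I)] Given $x^0\in X$ and its value $F(x^0)$: \ $F(x)\preceq F(x^0)$ and $u(x)\le\eps$.
\item[(R)] Given $r\in\R^m$: \ $\max_i(F_i(x)-r_i)\le\min_{y\in X}\max_i(F_i(y)-r_i)+\eps$.
\end{itemize}
\end{definition}

\begin{definition}
A \emph{call} at $q\in\R^n$ returns $f_i(q)$, $\nabla f_i(q)$ and $\nabla^2f_i(q)$ for all $i$. An \emph{$(N,k)$-scheme} is a deterministic algorithm that knows $n$, $\eps$, the $g_i$ and the constants of $\mathcal F$. It makes at most $N$ adaptive calls offline. It then receives a request, makes at most $k$ adaptive calls online, and returns a point. All other computation is free. We denote by $N_{\rm W}(k,\eps)$, $N_{\rm I}(k,\eps)$ and $N_{\rm R}(k,\eps)$ the least $N$ for which some scheme returns an $\eps$-answer to every request of the given kind, for every problem in $\mathcal F$.
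\end{definition}

\section{Newton-type method with preprocessing for MCOPs}\label{sec3}
\subsection{Newton step}
A call at $q$ determines the $1$-strongly convex models
\[
Q_i(x):=f_i(q)+\dual{\nabla f_i(q),x-q}+\tfrac12\dual{x-q,\nabla^2f_i(q)(x-q)}+g_i(x).
\]
On $X$ we have $F_i=Q_i+E_i$, where the Taylor remainder $E_i$ of $f_i$ satisfies
\begin{equation}\label{taylor}
|E_i(x)|\le\tfrac16\nm{x-q}^3,\qquad\nm{\nabla E_i(x)}\le\tfrac12\nm{x-q}^2 .
\end{equation}
The \emph{Newton point} $q^+$ for a scalarization $\Psi$ is the minimizer of $\Psi\circ Q$ on $X$. It has a multiplier $\lambda^+$ as in \eqref{saddle}, with $Q$ in place of $F$. If $q\in X$ and the reference point is $F(q)$, then $q\mapsto q^+$ is the unit step of NPGMO.

The next lemma rests on inequality \eqref{fund}, a counterpart with two multipliers of the modified fundamental inequality in \cite{CJTY}. Newton's method for minimax problems is known to have order at least $3/2$ \cite{PMH}. Part (iv) shows that any loss from order $2$ is governed by the change in the multiplier.

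\begin{lemma}\label{lem:step}
Let $x^*,\lambda^*$ be as in \eqref{saddle}, and put $e:=\nm{q-x^*}$ and $\tilde e:=\nm{q^+-q}$.
\begin{itemize}
\item[(i)] If $\min\{e,\tilde e\}\le1/4$, then $\tilde e\le2e$ and $e\le2\tilde e$.
\item[(ii)] $u(q^+)\le\gamma(q^+,\lambda^+)\le\tilde e^4/8$.
\end{itemize}
If $e\le1/4$, then also:
\begin{itemize}
\item[(iii)] $\Psi(F(q^+))-\Psi(F(x^*))\le\frac32e^3$;
\item[(iv)] $\nm{q^+-x^*}^2\le4e^4+m\nm{\lambda^+-\lambda^*}e^3$;
\item[(v)] $\nm{x(\lambda)-x^*}^2\le8e^3$ for every $\lambda$ on the segment $[\lambda^*,\lambda^+]$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\delta:=\nm{q^+-x^*}$. By \eqref{taylor},
\begin{equation}\label{close}
|\Psi(F(x))-\Psi(Q(x))|\le\tfrac16\nm{x-q}^3,\qquad x\in X.
\end{equation}

(i) Suppose that $e\le1/4$ and $\delta>e$. Choose $t$ with $e<t<\min\{\delta,1/3\}$, and let $y\in[x^*,q^+]$ have distance $t$ from $x^*$. Convexity gives $\Psi(Q(y))\le\Psi(Q(x^*))$. Hence
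\[
\tfrac12t^2\le\Psi(F(y))-\Psi(F(x^*))\le\tfrac16\big((2t)^3+t^3\big)=\tfrac32t^3,
\]
which contradicts $t<1/3$. So $e\le1/4$ implies $\delta\le e$. Exchanging $F$ and $Q$ shows that $\tilde e\le1/4$ implies $\delta\le\tilde e$. Thus $\delta\le\min\{e,\tilde e\}$, and (i) follows from the triangle inequality.

(ii) Since $q^+$ minimizes $Q_{\lambda^+}$ on $X$, the vector $\nabla E_{\lambda^+}(q^+)$ is a subgradient of $F_{\lambda^+}$ on $X$ at $q^+$. Strong convexity gives $\gamma(q^+,\lambda^+)\le\frac12\nm{\nabla E_{\lambda^+}(q^+)}^2\le\tilde e^4/8$.

(iii) Combine $\Psi(Q(q^+))\le\Psi(Q(x^*))$ with \eqref{close} and $\tilde e\le2e$.

(iv) Each multiplier attains the maximum defining $\Psi$ at its own point. Therefore $\dual{\lambda^*-\lambda^+,F(x^*)-Q(q^+)}\ge0$. Using $F=Q+E$, this becomes
\begin{equation}\label{fund}
\big[F_{\lambda^*}(q^+)-F_{\lambda^*}(x^*)\big]+\big[Q_{\lambda^+}(x^*)-Q_{\lambda^+}(q^+)\big]\le E_{\lambda^*}(q^+)-E_{\lambda^+}(x^*).
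\end{equation}
Each bracket is at least $\delta^2/2$. The segment $[x^*,q^+]$ lies in $B[q,2e]$, so
\[
\delta^2\le E_{\lambda^*}(q^+)-E_{\lambda^*}(x^*)+\dual{\lambda^*-\lambda^+,E(x^*)}\le2e^2\delta+\tfrac{\sqrt m}{6}\nm{\lambda^+-\lambda^*}e^3 .
\]
Now use $2e^2\delta\le\delta^2/2+2e^4$.

(v) By \eqref{fund}, (ii) and $\tilde e\le 2e$,
\begin{align*}
\gamma(x^*,\lambda^+)&=\big[Q_{\lambda^+}(x^*)-Q_{\lambda^+}(q^+)\big]+E_{\lambda^+}(x^*)-E_{\lambda^+}(q^+)+\gamma(q^+,\lambda^+)\\
&\le E_{\lambda^*}(q^+)-E_{\lambda^+}(q^+)+2e^4\le\tfrac83e^3+2e^4\le4e^3 .
\end{align*}
Since $\gamma(x^*,\cdot)$ is convex and vanishes at $\lambda^*$, it is at most $4e^3$ on the segment. Apply \eqref{gap}.
\end{proof}

The last statement of the following lemma expresses the quadratic convergence proved in \cite{CJTY} through the merit function.

\begin{lemma}\label{lem:improve}
Let $x^0\in X$ and use the reference point $F(x^0)$. Then $\nm{x^0-x^*}^2\le2u(x^0)$. If $e:=\nm{q-x^*}\le\min\{1/4,\nm{x^0-x^*}\}$, then $F(q^+)\preceq F(x^0)$ and $u(q^+)\le2e^4$. In particular, if $u(x^0)\le1/32$, the unit step of NPGMO leads to a point $x^+$ with $F(x^+)\preceq F(x^0)$ and $u(x^+)\le8u(x^0)^2$.
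\end{lemma}
\begin{proof}
We have $\Psi(F(x^0))=0$ and $\Psi(F(x^*))=-u(x^0)$, so strong convexity gives the first claim. By Lemma \ref{lem:step}(iii), $\Psi(F(q^+))\le-\frac12e^2+\frac32e^3\le0$. Parts (i) and (ii) give $u(q^+)\le2e^4$. For the last claim take $q=x^0$.
\end{proof}

\subsection{Online phase}
Let $S$ be the set of points called offline. Given $\Psi$, we \emph{retrieve} a point $q\in S$ with the smallest step length $\nm{q^+-q}$. This needs no call. Applying Lemma \ref{lem:step}(i), first to a point of $S$ nearest to $x^*$ and then to $q$, gives
\begin{equation}\label{retrieve}
\nm{q-x^*}\le4\dist(x^*,S)\qquad\text{if }\dist(x^*,S)\le1/16 .
\end{equation}
For a weight $\lambda$, let $\hat x(\lambda)$ be the Newton point of the retrieved point. Here $\lambda^+=\lambda^*=\lambda$, so Lemma \ref{lem:step}(iv) yields
\begin{equation}\label{predict}
\nm{\hat x(\lambda)-x(\lambda)}\le32\dist(x(\lambda),S)^2\qquad\text{if }\dist(x(\lambda),S)\le1/16 .
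\end{equation}

The online method is as follows. It makes $k$ calls.

\begin{algorithm}\label{alg}
The data are the stored replies on $S$ and a request. For (I), they include a number $H$ with $\dist(x(\lambda),S)\le H$ for all $\lambda$, and we put $G:=41H^2$.
\begin{enumerate}
\item Let $\Psi$ be the scalarization of the request, with reference point $F(x^0)$ in case (I). Retrieve $q\in S$.
\item In cases (W) and (R), set $q^0:=q$ and $q^{j+1}:=(q^j)^+$ for $j=0,\dots,k$, keeping $\Psi$ fixed. Return $q^{k+1}$.
\item In case (I), choose $x^1$ by the following rule.
\begin{itemize}
\item If $\nm{x^0-q}\ge8H$, set $x^1:=q^+$.
\item Otherwise let $Q$ be the model at $q$, let $\bar x$ be its Newton point for the reference point $Q(x^0)$, and put $t:=\min_i\{Q_i(x^0)-Q_i(\bar x)\}$. Set $x^1:=\bar x$ if $t\ge2G^2$, and $x^1:=x^0$ if not.
\end{itemize}
Return the point $x^{k+1}$ reached from $x^1$ by $k$ unit steps of NPGMO.
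\end{enumerate}
\end{algorithm}

\section{Complexity analysis}\label{sec4}
\subsection{Offline phase}
The following lemma says that only a few separated parts of the Pareto set can absorb long segments of weights. Its proof uses Minty's parametrization of a monotone graph \cite{Mi}, in the spirit of Dudley's approximation of convex bodies \cite{D}.

\begin{lemma}[packing inequality]\label{lem:pack}
Let $y_j\in\R^n$ and $h_j\in(0,1]$ satisfy $\nm{y_j-y_l}\ge2(h_j+h_l)$ for $j\ne l$. Suppose that, for each $j$, the map $x(\cdot)$ sends a segment in $\Delta_m$ of length $\ell_j\ge0$ into $B[y_j,h_j]$. Then
\[
\sum_jh_j^{m-2}(h_j+\ell_j)\le C .
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto the hyperplane $\{z\in\R^m:\sum_iz_i=0\}$, and put $z(\lambda):=\Pi(\lambda-F(x(\lambda)))$. By (A3), $\nm{z(\lambda)}\le1+\sqrt mD$. By \eqref{mono},
\[
\dual{\lambda-\lambda',z(\lambda)-z(\lambda')}\ge\nm{\lambda-\lambda'}^2+\nm{x(\lambda)-x(\lambda')}^2 .
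\]
Hence $\nm{z(\lambda)-z(\lambda')}\ge\max\{\nm{\lambda-\lambda'},\nm{x(\lambda)-x(\lambda')}\}$.

On the $j$th segment choose $\lfloor\ell_j/h_j\rfloor+1$ weights at mutual distances at least $h_j$. Their images under $z$ are at least $h_j$ apart. Images from different segments $j$ and $l$ are at least $h_j+h_l$ apart. So the open balls of radius $h_j/2$ about all these images are disjoint. Comparing volumes in the hyperplane gives
\[
\sum_j(\lfloor\ell_j/h_j\rfloor+1)(h_j/2)^{m-1}\le(2+\sqrt mD)^{m-1}.
\]
The claim follows from $\lfloor a\rfloor+1\ge(a+1)/2$ for $a\ge0$.
\end{proof}

\begin{proposition}[uniform net]\label{prop:uniform}
For $0<H\le2^{-9}$, one can compute with $O(H^{-(m-1)})$ calls a set $S$ of called points such that $\dist(x(\lambda),S)\le H$ for all $\lambda\in\Delta_m$.
\end{proposition}
\begin{proof}
We first reach $H=2^{-9}$ with $O(1)$ calls. Let $\delta:=2^{-10}$. By \eqref{mono} and (A3), $\nm{x(\lambda)-x(\lambda')}^2\le2\sqrt mD\nm{\lambda-\lambda'}$. So there is a fixed grid of $O(1)$ weights whose solutions come within $\delta$ of every $x(\lambda)$.

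For each grid weight $\lambda$, start at $q=0$ and repeatedly replace $q$ by the minimizer of $Q_\lambda$ on $X\cap B[q,\delta]$. If $\nm{q-x(\lambda)}\ge\delta$, then a move of length $\delta$ towards $x(\lambda)$ lowers $F_\lambda$ by at least $\delta^2/2$, by convexity and \eqref{gap}. By \eqref{taylor}, the actual step lowers it by at least $\delta^2/2-\delta^3/3\ge\delta^2/4$. The initial gap is at most $2D$. Hence one of the first $\lfloor8D/\delta^2\rfloor+1$ iterates is within $\delta$ of $x(\lambda)$. Store all these iterates.

Now suppose that $\dist(x(\lambda),S)\le h\le2^{-9}$ for all $\lambda$. By \eqref{predict}, $\nm{\hat x(\lambda)-x(\lambda)}\le h/16$. Choose a maximal subset of $\{\hat x(\lambda):\lambda\in\Delta_m\}$ with mutual distances at least $h/4$. By Lemma \ref{lem:pack}, with $h_j=h/16$ and $\ell_j=0$, it has $O(h^{-(m-1)})$ points. After calling them, every $x(\lambda)$ is within $h/4+h/16\le h/2$ of $S$. Repeat until $h\le H$, and sum the geometric series.
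\end{proof}

For reference points we need a net whose mesh $h$ is smaller where the weights have a larger spread $w$.

\begin{proposition}[adapted net]\label{prop:adapted}
Let $\theta:=1-1/s\in[0,1)$ and $\kappa:=\max\{\frac{m-1}{1+\theta},m-2\}$. For small $\tau>0$, one can compute with $O(\tau^{-\kappa})$ calls a set $S$ of called points with the following property. For each $\lambda\in\Delta_m$ there are $h\in(0,(3\tau)^{1/(1+\theta)}]$ and $w\in[h,3]$ such that
\begin{itemize}
\item[(a)] $\dist(x(\lambda),S)\le13h$;
\item[(b)] $hw^\theta\le3\tau$;
\item[(c)] if $\lambda'\in\Delta_m$ and $x([\lambda,\lambda'])\subset B[x(\lambda),h/2]$, then $\nm{\lambda'-\lambda}\le w$.
\end{itemize}
\end{proposition}
\begin{proof}
Apply Proposition \ref{prop:uniform} with $H=\tau^{1/(1+\theta)}$, which takes $O(\tau^{-\kappa})$ calls, and keep the resulting map $\hat x$ fixed. Since $\theta<1$, \eqref{predict} gives $\nm{\hat x(\lambda)-x(\lambda)}\le32H^2\le\tau/4$ for small $\tau$. Define
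\[
w(\lambda,h):=h+\sup\big\{\nm{\lambda'-\lambda}:\ \lambda'\in\Delta_m,\ \hat x([\lambda,\lambda'])\subset B[\hat x(\lambda),h]\big\}.
\]
Let $h(\lambda)$ be the largest $h\in\{\tau,2\tau,4\tau,\dots\}$ with $h\,w(\lambda,h)^\theta\le3\tau$. The value $h=\tau$ qualifies, because $w(\lambda,\tau)\le\tau+\sqrt2\le3$. Every qualifying value satisfies $h^{1+\theta}\le3\tau$. The pair $h=h(\lambda)$, $w=w(\lambda,h)$ therefore lies in the stated ranges and satisfies (b). It satisfies (c) because $h/2+2\cdot\tau/4\le h$.

Go through the finitely many values of $h(\cdot)$ in increasing order. For each value, select weights $\lambda^j$ with $h_j:=h(\lambda^j)$ equal to that value, for as long as one can maintain
\[
\nm{\hat x(\lambda^j)-\hat x(\lambda^l)}\ge6(h_j+h_l)\qquad\text{for all selected }l\ne j .
\]

We bound the number of selected weights. Put $w_j:=w(\lambda^j,2h_j)$. By the maximality of $h_j$,
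\[
h_jw_j^\theta\ge\tau,\qquad w_j\ge h_j\ge\tau .
\]
Some segment of length $\ell_j\ge w_j-3h_j$ is sent by $\hat x$ into $B[\hat x(\lambda^j),2h_j]$, and hence by $x(\cdot)$ into $B[\hat x(\lambda^j),3h_j]$. Lemma \ref{lem:pack}, with radii $3h_j$, gives $\sum_jh_j^{m-2}w_j\le C$. If $\theta(m-2)\le1$, then $\kappa=\frac{m-1}{1+\theta}$ and
\[
h_j^{m-2}w_j=(h_jw_j^\theta)^\kappa(w_j/h_j)^{\kappa-m+2}\ge\tau^\kappa .
\]
Otherwise $\kappa=m-2$ and
\[
h_j^{m-2}w_j=(h_jw_j^\theta)^{1/\theta}h_j^{m-2-1/\theta}\ge\tau^\kappa .
\]
So the selection stops after $O(\tau^{-\kappa})$ weights. Call the points $\hat x(\lambda^j)$ and add them to $S$.

By construction, each $\lambda$ has a selected $\lambda^j$ with $h_j\le h(\lambda)$ and $\nm{\hat x(\lambda)-\hat x(\lambda^j)}<6(h(\lambda)+h_j)\le12h(\lambda)$. This proves (a).
\end{proof}

\subsection{Weights and Pareto improvement}
\begin{theorem}\label{thm:upWI}
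For small $\eps$, both $N_{\rm W}(k,\eps)$ and $N_{\rm I}(k,\eps)$ are $O(\eps^{-(m-1)/2^{k+2}})$.
\end{theorem}
\begin{proof}
Use Proposition \ref{prop:uniform} with a small $H$, followed by Algorithm \ref{alg}. We show that the output is an $\eps$-answer whenever $\eps\ge CH^{2^{k+2}}$. Taking $H=c\,\eps^{1/2^{k+2}}$ then proves the theorem.

For (W), put $e_j:=\nm{q^j-x(\lambda)}$. By \eqref{retrieve} and Lemma \ref{lem:step}(iv), $e_0\le4H$ and $e_{j+1}\le2e_j^2$. Thus $2e_k\le(8H)^{2^k}$. By parts (i) and (ii), $\gamma(q^{k+1},\lambda)\le2e_k^4\le(8H)^{2^{k+2}}$.

For (I), we claim that
\begin{equation}\label{start}
F(x^1)\preceq F(x^0),\qquad u(x^1)\le6G^2 .
\end{equation}
By \eqref{retrieve}, $\nm{q-x^*}\le4H$. If $\nm{x^0-q}\ge8H$, then $\nm{x^0-x^*}\ge4H$, and Lemma \ref{lem:improve} gives \eqref{start}.

Let $\nm{x^0-q}<8H$. The reference points $F(x^0)$ and $Q(x^0)$ differ by at most $(8H)^3/6$ in each component. So the $1$-strongly convex functions minimized by $q^+$ and $\bar x$ differ by at most this amount. It follows that $\nm{\bar x-q^+}^2\le(8H)^3/3\le H^2$. Since $\nm{q^+-q}\le8H$, the points $\bar x$, $x^0$ and $x^*$ lie in $B[q,9H]$. On this ball each $E_i$ is $G$-Lipschitz.

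Suppose that $t\ge2G^2$. Strong convexity gives $\nm{\bar x-x^0}\le\sqrt{2t}$, so
\[
F_i(\bar x)-F_i(x^0)\le-t+G\sqrt{2t}\le0 .
\]
Also $u(\bar x)\le(9H)^4/8\le6G^2$ by Lemma \ref{lem:step}(ii).

Suppose instead that $t<2G^2$, and put $\eta:=u(x^0)$. By the optimality of $\bar x$ and Lemma \ref{lem:improve},
\[
t\ge\min_i\{Q_i(x^0)-Q_i(x^*)\}\ge\eta-G\sqrt{2\eta}\ge\eta/2-G^2 .
\]
Hence $\eta\le6G^2$, which completes the proof of \eqref{start}.

For small $H$, Lemma \ref{lem:improve} now gives $F(x^{k+1})\preceq F(x^0)$ and $8u(x^{k+1})\le(48G^2)^{2^k}\le CH^{2^{k+2}}$.
\end{proof}

\subsection{Reference points}
\begin{theorem}\label{thm:upR}
For small $\eps$, $N_{\rm R}(k,\eps)=O\big(\eps^{-\max\{\frac{m-1}{6s-3},\frac{m-2}{3s}\}}\big)$.
\end{theorem}
\begin{proof}
Use Proposition \ref{prop:adapted} with a small $\tau$, followed by Algorithm \ref{alg}. Fix a multiplier $\lambda^*$ of the request, and let $h,w$ be the numbers associated with it. The online phase does not need to know them. Put $e_j:=\nm{q^j-x^*}$. By (a) and \eqref{retrieve}, $e_0\le52h$.

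Suppose that $e_j\le52h$. For small $\tau$ we have $e_j\le1/4$ and $8e_j^3\le h^2/4$. Lemma \ref{lem:step}(v) and (c) show that the multiplier of $q^{j+1}$ is within $w$ of $\lambda^*$. Since $e_j\le52w$, Lemma \ref{lem:step}(iv) gives
\[
e_{j+1}^2\le C_1we_j^3,\qquad C_1:=208+m .
\]
For small $\tau$ we have $C_1we_j\le1$, so $e_{j+1}\le e_j$ and the induction continues.

The recursion can be written as $C_1we_{j+1}\le(C_1we_j)^{3/2}$. By (b),
\[
e_k\le(C_1w)^{s-1}e_0^s\le C(hw^\theta)^s\le C\tau^s .
\]
By Lemma \ref{lem:step}(iii), the error of $q^{k+1}$ is at most $C\tau^{3s}$. Take $\tau=c\,\eps^{1/(3s)}$. The number of offline calls is $O(\eps^{-\kappa/(3s)})$, and $3s(1+\theta)=6s-3$.
\end{proof}

\section{Lower bounds}\label{sec5}
The lower bounds hold in a wider model. A \emph{generalized $(N,k)$-scheme} may use a random seed, independent of the problem and shared by both phases. In place of making $N$ offline calls, it may receive a string of $N$ bits that depends arbitrarily on the problem and the seed. It is \emph{$\eps$-accurate} if, for each problem and each request, it returns an $\eps$-answer with probability at least $1/2$.

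\subsection{A counting lemma}
Hiding information in small perturbations is a standard device \cite{NY}, and randomization is handled by Yao's averaging argument \cite{Y}. We nest the perturbations so that a call has few possible replies.

Put $A:=2^8(k+1)^k$. Take $M$ rooted trees in which every node of depth at most $k$ has $A$ children, and the nodes of depth $k+1$ are leaves. Suppose we are given:
\begin{itemize}
\item a base problem $f^0+g$;
\item closed sets $U_\nu\subset\R^n$ for the nodes $\nu$ of depth at most $k$, such that the sets of any two distinct nodes of equal depth are disjoint, and the set of a child lies in the set of its parent;
\item for each child $\nu'$ of a node $\nu$, a smooth map $\psi_{\nu'}:\R^n\to\R^m$ that vanishes outside $U_\nu$.
\end{itemize}
Let $\sigma=(\sigma^1,\dots,\sigma^M)$ be a choice of one leaf in each tree. Define $f^\sigma:=f^0+\sum\psi_{\nu'}$, where $\nu'$ runs over the non-root nodes on the paths to the chosen leaves.

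\begin{lemma}\label{lem:count}
Suppose that every problem $f^\sigma+g$ belongs to $\mathcal F$. Suppose also that for each $j\in[M]$ there is a request, independent of $\sigma$, such that any $\eps$-answer to it determines $\sigma^j$. Then every generalized $(N,k)$-scheme that is $\eps$-accurate on these problems and requests satisfies
\[
N\ge\frac{M-2}{\log_2K},\qquad K:=(k+1)A .
\]
\end{lemma}
\begin{proof}
Fix $q\in\R^n$. The nodes $\nu$ with $q\in U_\nu$ form a chain of at most $k+1$ nodes, which is empty or starts at a root. If it is empty, then $f^\sigma=f^0$ near $q$. Otherwise, $f^\sigma$ near $q$ is determined by the deepest node of the chain on the chosen path, together with the next node on that path. So the reply at $q$ takes at most $K$ values as $\sigma$ varies.

Fix the seed. The offline record, whether replies or bits, takes at most $K^N$ values. For a fixed record $a$, the output for the $j$th request takes at most $K^k$ values. It can therefore be an $\eps$-answer only if $\sigma^j$ lies in a set $T_j(a)$ of at most $K^k$ leaves.

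Choose $\sigma$ uniformly. For fixed $a$, the events $\sigma^j\in T_j(a)$ are independent, and each has probability at most $K^k/A^{k+1}=2^{-8}$. The probability that at least $M/4$ of them occur is at most $2^M2^{-8M/4}=2^{-M}$. By a union bound over $a$, the expected fraction of the $M$ requests that are answered correctly is at most $1/4+K^N2^{-M}$. This remains true after averaging over the seed. The fraction must be at least $1/2$, so $K^N\ge2^{M-2}$.
\end{proof}

Our constructions share the following data. Put $\rho:=\sqrt D/18$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The first three derivatives of $x\mapsto\chi(\nm x)$ are bounded independently of the dimension.

Each $f_i^0$ will be a quadratic with Hessian $2I$. We use scales $h=e_0>e_1>\dots>e_{k+1}$, defined through a constant $c_0>0$. For a child $\nu'$ of a node of depth $l$, we shall have
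\begin{equation}\label{bump}
\nm{\nabla^p(\psi_{\nu'})_i}\le Cc_0e_l^{3-p},\qquad p=0,1,2,3,\quad i\in[m],
\end{equation}
with $C$ independent of $c_0$, $h$ and $n$. At most $k+1$ terms of $f^\sigma-f^0$ are nonzero near any point. We can therefore fix $c_0$ so small that, for all small $h$,
\begin{equation}\label{valid}
|f_i^\sigma-f_i^0|\le h^3,\qquad I\preceq\nabla^2f_i^\sigma\preceq3I,\qquad\nabla^2f_i^\sigma\text{ is $1$-Lipschitz}.
\end{equation}
Here $\preceq$ is the semidefinite order. In particular, (A1) holds. In each construction, $e_{l+1}/e_l\to0$ as $h\to0$.

\subsection{Weights and Pareto improvement}
\begin{theorem}\label{thm:lowWI}
For small $\eps$, every $\eps$-accurate generalized $(N,k)$-scheme for {\rm(W)} or for {\rm(I)} on $\mathcal F$ has $N\ge c\,\eps^{-(m-1)/2^{k+2}}$. This holds already for $g=0$ and $n=m$.
\end{theorem}
\begin{proof}
Write $x=(y,t)\in\R^{m-1}\times\R$, put $y_m:=0$, and let
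\[
f_i^0(y,t):=\nm y^2+t^2-2\rho y_i,\qquad e_{l+1}:=c_0e_l^2 .
\]
The roots are the points $y^j$ of a grid of spacing $17h$ in $[0,\rho/m]^{m-1}$, so $M\ge ch^{-(m-1)}$. A node of depth $l$ is a tuple $\nu=(j,a_1,\dots,a_l)$ with $a_1,\dots,a_l\in[A]$. Define
\[
t_\nu:=5(a_1e_1+\dots+a_le_l),\qquad U_\nu:=B[y^j,8h]\times[t_\nu-2e_l,t_\nu+2e_l].
\]
For small $h$, these sets are nested and disjoint as required. Moreover, $|t_{\nu'}-t_\nu|<e_l$ for every descendant $\nu'$ of $\nu$, and the numbers $t_{\nu'}$ of distinct leaves of one tree differ by at least $e_{k+1}$. For a child $\nu'$ of $\nu$, let every component of $\psi_{\nu'}$ equal
\[
-2(t_{\nu'}-t_\nu)(t-t_\nu)\,\chi\Big(\frac{t-t_\nu}{e_l}\Big)\chi\Big(\frac{\nm{y-y^j}}{4h}\Big).
\]
Since $|t_{\nu'}-t_\nu|\le5Ac_0e_l^2$ and $e_l\le h$, estimate \eqref{bump} holds.

Let $F=f^\sigma$. If $x=x(\lambda)$, then $F_\lambda(x)\le F_\lambda(0)$ gives $\nm x^2-2\rho\nm x\le2h^3$. Hence $\nm x\le3\rho$ and $|F_i(x)|\le16\rho^2$ for small $h$. Also $|F_i(0)|\le h^3$. This proves (A3).

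For $\nm{y-y^j}\le4h$, we have $F_i(y,t)=f_i^0(y,0)+\zeta(t)$, where $\zeta$ is $1$-strongly convex and does not depend on $i$ or $y$. Let $t^*:=t_{\sigma^j}$. Near $t^*$ all cut-offs on the chosen path equal $1$. Thus $\zeta'(t^*)=2t^*-2\sum(t_{\nu'}-t_\nu)=0$, where the sum runs along the path. Comparing $(y,t)$ with $(y,t^*)$, we obtain
\begin{equation}\label{decode}
u(y,t)\ge\tfrac12(t-t^*)^2\qquad\text{if }\nm{y-y^j}\le4h .
\end{equation}

For (W), the $j$th request is the weight $\lambda$ with $\lambda_i=y_i^j/\rho$ for $i<m$. For (I), it is the point $x^0=(y^j,3h)$. All perturbations vanish there, so $F(x^0)$ is independent of $\sigma$.

Let $\eps\le e_{k+1}^2/9$. An $\eps$-answer $x=(y,t)$ to either request satisfies $F_\lambda(x)\le F_\lambda(x^0)+\eps$ and $u(x)\le\eps$. Since $f^0_\lambda(y,t)=\nm{y-y^j}^2+t^2-\nm{y^j}^2$, the first inequality gives $\nm{y-y^j}^2\le9h^2+h^3+\eps\le16h^2$. By \eqref{decode}, $|t-t^*|<e_{k+1}/2$. Therefore $x$ determines $\sigma^j$.

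Finally, $c_0e_{k+1}=(c_0h)^{2^{k+1}}$, so we may take $h=C\eps^{1/2^{k+2}}$. Lemma \ref{lem:count} completes the proof.
\end{proof}

\subsection{Reference points}
The preceding construction perturbs gradients. We now perturb values, by amounts of order $e_l^3$. Box constraints make the solution sensitive to these changes at every scale.

\begin{theorem}\label{thm:lowR}
For small $\eps$, every $\eps$-accurate generalized $(N,k)$-scheme for {\rm(R)} on $\mathcal F$ has
\[
N\ge c\,\eps^{-\max\{\frac{m-1}{6s-3},\frac{m-2}{3s}\}} .
\]
This holds even if all $g_i$ equal the indicator function of a product of closed intervals, and $r$ is promised to be the value of a Pareto solution. The intervals and the dimension may depend on $\eps$.
\end{theorem}
\begin{proof}
\emph{The base problem.} Let $J\ge1$ be an integer such that $T:=JA^{k+1}\le\rho/h$. Put
\[
\omega:=\frac1{4T},\qquad e_{l+1}:=(c_0\omega)^{1/2}e_l^{3/2}.
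\]
List the words $(a_0,\dots,a_{k+1})\in[J]\times[A]^{k+1}$ in lexicographic order, and number them $0,\dots,T-1$. For $v\in[T-1]$, set $\ell_v:=5e_l$, where $l$ is the first position at which the words $v-1$ and $v$ differ. Write $x=(y,z)$ with $y=(y_3,\dots,y_m)$, which is absent if $m=2$. Let each $g_i$ be the indicator function of
\[
X:=\R^{m-2}\times\prod_{v=1}^{T-1}[0,\ell_v].
\]
Define
\[
\phi(x):=\nm y^2+\nm z^2+2\sum_v(v-1)\ell_vz_v,\qquad b(z):=\frac2\omega\sum_v\ell_vz_v,
\]
\[
f_1^0:=\phi-b,\qquad f_2^0:=\phi+b,\qquad f_i^0:=\phi-2\rho y_i\quad(i\ge3).
\]
Raising $z_v$ from $0$ to $\ell_v$ increases $b$ by $2\ell_v^2/\omega$ and $\phi$ by $(2v-1)\ell_v^2\le\ell_v^2/\omega$. So any change of $z_v$ within its interval changes each $f_i^0$ by at most $3\ell_v^2/\omega$.

For $0\le p<T$, put $z^p:=(\ell_1,\dots,\ell_p,0,\dots,0)$. Given $\bar y\in[0,\rho/(2m)]^{m-2}$, define $\lambda\in\Delta_m$ by
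\begin{equation}\label{weight}
\lambda_i=\bar y_i/\rho\quad(i\ge3),\qquad\lambda_1-\lambda_2=p\omega .
\end{equation}
Since $\lambda_1+\lambda_2\ge1/2$ and $p\omega\le1/4$, we have $\lambda_1,\lambda_2\ge1/8$. Up to an additive constant,
\[
f_\lambda^0(y,z)=\nm{y-\bar y}^2+\sum_v\big(z_v-(p-v+1)\ell_v\big)^2 .
\]
Its minimizer on $X$ is $(\bar y,z^p)$.

\emph{The perturbations.} The roots are the pairs $(\bar y,a_0)$, where $a_0\in[J]$ and $\bar y$ lies on a grid of spacing $5h$ in $[0,\rho/(2m)]^{m-2}$. Thus $M\ge cJh^{-(m-2)}$. A node of depth $l$ is a tuple $\nu=(\bar y,a_0,\dots,a_l)$. Its center is $x_\nu:=(\bar y,z^p)$, where $p$ is the number of the first word that begins with $a_0,\dots,a_l$.

The words with this prefix are consecutive, and there are at most $A^{k+1}$ of them. If $l\le k$, the coordinates between them have $\ell_v\le5e_{l+1}$. For small $h$, every descendant $\nu'$ of $\nu$ therefore satisfies
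\begin{equation}\label{desc}
\nm{x_{\nu'}-x_\nu}\le5A^{k+1}e_{l+1}\le e_l/2,\qquad|f_i^0(x_{\nu'})-f_i^0(x_\nu)|\le75A^{k+1}c_0e_l^3 .
\end{equation}
The centers of distinct nodes of depth $l$ are at least $5e_l$ apart. Indeed, they have different grid points, or they differ by $\ell_v\ge5e_l$ in some coordinate $z_v$. For a node $\nu$ of depth $l\le k$ and its child $\nu'$, set
\begin{equation}\label{valuebump}
U_\nu:=B[x_\nu,2e_l],\qquad\psi_{\nu'}(x):=\big(f^0(x_\nu)-f^0(x_{\nu'})\big)\chi\big(\nm{x-x_\nu}/e_l\big).
\end{equation}
The sets are nested and disjoint as required, and \eqref{desc} gives \eqref{bump}.

Let $F=f^\sigma+g$. On $X$ we have
\[
|f_i^0(y,z)-f_i^0(y,0)|\le\frac3\omega\sum_v\ell_v^2\le300T^2h^2\le300\rho^2 .
\]
If $(y,z)$ minimizes a weighted sum, comparison with $(0,z)$ gives $\nm y\le3\rho$ as before. Hence $|F_i|\le316\rho^2\le D$ on the Pareto set and at $0$. This proves (A3).

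\emph{The requests.} For the $j$th root $\nu_0$, take $r:=f^0(x_{\nu_0})$. Let $x^*=(\bar y,z^p)$ be the center of the leaf $\sigma^j$. By \eqref{desc}, all cut-offs on its path equal $1$ on $B[x^*,e_k/2]$. The perturbations of the other trees vanish there. The sum telescopes, and
\begin{equation}\label{plateau}
f^\sigma=f^0+r-f^0(x^*)\qquad\text{on }B[x^*,e_k/2].
\end{equation}
Thus $F(x^*)=r$. For $\lambda$ in \eqref{weight}, the point $x^*$ is a local, and hence global, minimizer of $F_\lambda$ on $X$. So $x^*$ is a Pareto solution, and the optimal value in (R) is $0$.

Let $\eps\le c_0e_k^3$, let $x=(y,z)$ be an $\eps$-answer, and put $\xi_i:=F_i(x)-r_i\le\eps$. Then
\[
\tfrac12\nm{x-x^*}^2\le\sum_i\lambda_i\xi_i\le\eps .
\]
For small $h$, this gives $x\in B[x^*,e_k/2]$. Since $\lambda_1,\lambda_2\ge1/8$, it also gives $\xi_1,\xi_2\ge-7\eps$. By \eqref{plateau},
\[
|b(z)-b(z^p)|=\tfrac12|\xi_2-\xi_1|\le4\eps .
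\]
The numbers $b(z^0),\dots,b(z^{T-1})$ differ from one another by at least $50e_{k+1}^2/\omega=50c_0e_k^3>8\eps$. Therefore $x$ determines $p$, and hence $\sigma^j$.

\emph{The choice of $J$.} The recursion gives $e_k=(c_0\omega)^{s-1}h^s$. If $J=\lfloor\rho/(hA^{k+1})\rfloor$, then $\omega\ge h/(4\rho)$, and we may take $h=C\eps^{1/(6s-3)}$. This yields $M\ge c\,\eps^{-(m-1)/(6s-3)}$. If $J=1$, then $\omega$ is a constant, and we may take $h=C\eps^{1/(3s)}$. This yields $M\ge c\,\eps^{-(m-2)/(3s)}$. Apply Lemma \ref{lem:count} with the better choice.
\end{proof}

When there are many objectives, most of this bound survives without constraints and in fixed dimension.

\begin{theorem}\label{thm:smooth}
Let $m\ge k+3$. For small $\eps$, every generalized $(N,k)$-scheme that is $\eps$-accurate for {\rm(R)} on the problems of $\mathcal F$ with $g=0$, $n=m-1$ and $\nabla^2f_i\preceq3I$ has $N\ge c\,\eps^{-(m-k-2)/(3s)}$.
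\end{theorem}
\begin{proof}
Put $e_{l+1}:=c_0^{1/2}e_l^{3/2}$. Let $f_m^0:=\nm x^2$ and $f_i^0:=\nm x^2-2\rho_ix_i$ for $i<m$, where $\rho_i:=5Ame_i$ for $i\le k+1$ and $\rho_i:=\rho$ otherwise. The roots are the points $\bar y$ of a grid of spacing $5h$ in $[0,\rho/m]^{m-k-2}$. The node $\nu=(\bar y,a_1,\dots,a_l)$ has center
\[
x_\nu:=(5a_1e_1,\dots,5a_le_l,0,\dots,0,\bar y)\in\R^{m-1}.
\]
Distinct centers of depth $l$ are at least $5e_l$ apart. For small $h$, the centers of the descendants of $\nu$ are within $e_l/2$ of $x_\nu$. From $\nu$ to a child, each $f_i^0$ changes by at most $75A^2me_{l+1}^2=75A^2mc_0e_l^3$. Define $U_\nu$ and $\psi_{\nu'}$ by \eqref{valuebump}. Then \eqref{bump} and \eqref{valid} hold. Since $\rho_i\le\rho$ for small $h$, (A3) follows as in Theorem \ref{thm:lowWI}.

For a root $\nu_0$, take $r:=f^0(x_{\nu_0})$, and let $x^*$ be the center of its chosen leaf. Then \eqref{plateau} holds. Hence $F(x^*)=r$ and $x^*=x(\lambda)$, where $\lambda_i=x_i^*/\rho_i\le1/m$ for $i<m$. An $\eps$-answer is therefore within $\sqrt{2\eps}$ of $x^*$. It determines the leaf if $\eps\le e_{k+1}^2=c_0e_k^3$. As $e_k=c_0^{s-1}h^s$, we may take $h=C\eps^{1/(3s)}$. Apply Lemma \ref{lem:count} with $M\ge ch^{-(m-k-2)}$.
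\end{proof}

\subsection{Exact complexity}
Theorems \ref{thm:upWI}, \ref{thm:upR}, \ref{thm:lowWI} and \ref{thm:lowR} together give the main result.

\begin{theorem}
Fix $m\ge2$, $k\ge0$ and $\mu,L,D>0$, and let $s=(3/2)^k$. On the class $\mathcal F$, as $\eps\downarrow0$,
\[
N_{\rm W}(k,\eps),\ N_{\rm I}(k,\eps)=\Theta\Big(\eps^{-\frac{m-1}{2^{k+2}}}\Big),\qquad
N_{\rm R}(k,\eps)=\Theta\Big(\eps^{-\max\left\{\frac{m-1}{6s-3},\,\frac{m-2}{3s}\right\}}\Big).
\]
The constants depend only on $m,k,\mu,L,D$.
\end{theorem}

\begin{corollary}
Let $m\ge6$. The least $k$ for which $O(1/\eps)$ offline calls suffice on $\mathcal F$ is $\lceil\log_2(m-1)\rceil-2$ for {\rm(W)} and {\rm(I)}, and $\lceil\log_{3/2}\frac{m-2}{3}\rceil$ for {\rm(R)}.
\end{corollary}
\begin{proof}
The exponent must be at most $1$. For (R), note that $3s\ge m-2$ implies $6s-3\ge2m-7\ge m-1$.
\end{proof}

\section{Conclusions}
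For the class $\mathcal F$ of strongly convex composite problems, we have determined how second-order calls can be traded between preprocessing and online computation. Newton steps from a suitable net are optimal for all three kinds of requests. A point to be improved costs no more than a weight vector, while a reference point reduces the gain per step from $2$ to asymptotically $3/2$. The results count oracle calls for fixed $m$ and $k$, and do not bound the arithmetic cost. The exact exponent for reference points when $g=0$ remains open. It lies between the bounds of Theorems \ref{thm:upR} and \ref{thm:smooth} when $m\ge k+3$.

\end{document}
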